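# Optimal Rates for Decentralized Non-convex Optimization with Noisy Exchange of Iterates: The Value of an Exact Echo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yau and Wai proved an $O(T^{-1/3})$ rate for their TiCoPD algorithm over random, compressed and noisy links. In that algorithm every sender knows exactly what was received, which we call an *exact echo*. We determine how far this rate can be improved when agents send their iterates and any other signal is charged by its power. The error is the time average of the squared gradient norm and the consensus error, and the lower bounds are for Gaussian links in high dimension.

No first-order method beats $T^{-1/2}$, even with exact gradients, coding and an exact echo. If the echo is absent or has any positive noise level, coordinate-free (rotation-equivariant) methods are polynomially slower. They cannot beat $T^{-1/3}$ when only the global objective is bounded below, or $T^{-2/5}$ when every local objective is bounded below. A primal-dual algorithm with a leaky dual variable attains all three rates. Its gradient and consensus errors keep these rates under stochastic gradients, link failures and contractive compression.

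## I. Introduction

Consider $n\ge2$ agents that seek a stationary point of

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d, \tag{1}$$

where the smooth, possibly non-convex function $f_i$ is accessible only to agent $i$. The links between agents may fail, carry compressed messages and add noise.

Additive noise is usually handled by giving a small weight to received messages. This approach was developed for convex problems in [3], [4], [5]. For non-convex problems, DIMIX [2] achieves $O(T^{-1/3+\epsilon})$ after $T$ rounds under bounded heterogeneity. TiCoPD [1] achieves $O(T^{-1/3})$ without that assumption, and its bound does not improve with exact gradients. These are the best published rates that we know for this setting. The lower bounds of [6] concern convex problems with a single noisy uplink, and those of [8], [9] concern noiseless links.

The two algorithms use different channels. In [1, Algorithm 1], both ends of a link apply the same noisy update to a surrogate variable, so the sender must know the realized noise. In [2] the sender learns nothing about it. This paper shows that the distinction changes the optimal exponent for coordinate-free methods. Our contributions are:

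- **A limit for all methods.** On Gaussian links in high dimension, every first-order method has error $\Omega(T^{-1/2})$, where the error includes the power of any signal other than the iterate. The bound allows exact gradients, arbitrary codes and an exact echo.
- **Two limits for an inexact echo.** In the same model with an absent or noisy echo, every coordinate-free method has error $\Omega(T^{-1/3})$ if heterogeneity may grow away from the initial point. The bound is $\Omega(T^{-2/5})$ if the local objectives are bounded below, as in [1], or if heterogeneity is bounded.
- **A matching algorithm.** A leaky primal-dual method attains the three exponents. Under the assumptions of [1] on the objectives, it improves $T^{-1/3}$ to $T^{-2/5}$ while using no echo. On well-connected networks and for large $T$, the two inexact-echo bounds match up to numerical constants.

| Work | Echo | Objectives | Upper bound | Lower bound |
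|---|---|---|---|---|
| DIMIX [2] | none | bounded heterogeneity | $T^{-1/3+\epsilon}$ | – |
| TiCoPD [1] | exact | each $f_i$ bounded below | $T^{-1/3}$ | – |
| **This work** | exact | $\mathcal F$ or $\mathcal F_b$ | $T^{-1/2}$ | $T^{-1/2}$, all methods |
| **This work** | none or noisy | $\mathcal F_b$ | $T^{-2/5}$ | $T^{-2/5}$, coordinate-free |
| **This work** | none or noisy | $\mathcal F$ | $T^{-1/3}$ | $T^{-1/3}$, coordinate-free |

*Table I. Rates over noisy links. The classes $\mathcal F_b\subset\mathcal F$ and the model for the lower bounds are defined in Section II.*

Several ingredients come from earlier work. Chains of hidden directions are due to [7], and splitting a chain between agents to [8], [9]. One hidden direction per block also appears in finite-sum lower bounds such as [10]. Our rotation argument adapts the relative-entropy proof of the Mermin–Wagner theorem [11]. Rotation invariance has been used for lower bounds in learning [12], and linear feedback codes are known to be fragile under feedback noise [13]. The algorithm combines the stochastic primal-dual recursion of [1], [14], dual damping [15] and error feedback [16].

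Section II states the model. Sections III and IV present and analyze the algorithm. Section V proves the lower bounds, and the appendices prove the lemmas.

*Notations.* For a stack $V=(v_1,\dots,v_n)$, we write $\bar v=\frac1n\sum_iv_i$ and $|V|^2=\frac1n\sum_i\|v_i\|^2$. The projector $\mathbf K$ subtracts $\bar v$ from each block, and $\nabla\mathbf f(X)=(\nabla f_i(x_i))_i$. For a random sequence, $[\![V]\!]^2=\frac1T\sum_{t<T}\mathbb E|V^t|^2$. A vector of $\mathbb R^d$ is identified with the stack of its $n$ copies.

## II. Problem Statement

### A. Objectives and network

Let $\zeta^2(x)=\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2$.

**Assumption II.1.** Each $f_i$ is $L$-smooth, $f\ge f^\star:=f(0)-\Delta$, and $\zeta^2(0)\le2L\Delta$. Given the past, the stochastic gradients $g_i^t$ are unbiased for $\nabla f_i(x_i^t)$, with average variance at most $\bar\sigma^2$.

We denote this class of objectives by $\mathcal F$. The subclass $\mathcal F_b$ also requires

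$$\zeta^2(x)\le 2L\big(\Delta+f(x)-f^\star\big)\quad\text{for all }x. \tag{2}$$

Condition (2) holds if $\sup_x\zeta^2(x)\le2L\Delta$. It also holds if every $f_i\ge f^\star$, because then $\|\nabla f_i\|^2\le2L(f_i-f^\star)$. The latter is assumed in [1], although the proof there uses only the lower bound on $f$.

**Assumption II.2.** After the iterates $x_i^t$ are chosen, a set $E_t$ of active edges of a connected graph is drawn from a fixed law, independently of the past. Edge $ij$ is active with probability $p_{ij}>0$.

Let $\mathbf L_t$ be the Laplacian of $E_t$, let $\mathbf L=\mathbb E\mathbf L_t$, and let $\rho$ be the smallest nonzero eigenvalue of $\mathbf L$. Put

$$d_{\max}=\max_i\sum_jp_{ij},\qquad \nu=nd_{\max},\qquad \kappa=d_{\max}/\rho .$$

Each active edge carries one message in each direction, so $\nu$ bounds the expected number of messages per round.

**Assumption II.3.** Each call to the compressor satisfies $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\delta)^2\|v\|^2$ given the past, for some $\delta\in(0,1]$.

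**Assumption II.4.** When $i$ sends $m_{ij}^t$, agent $j$ receives $m_{ij}^t+W_{ij}^t$, and $i$ obtains an estimate $\hat W_{ij}^t$ of the noise. Given the past, $E_t$ and the messages of the round, both vectors have mean zero and

$$\mathbb E\|W_{ij}^t\|^2\le\sigma_\xi^2,\qquad \mathbb E\|W_{ij}^t-\hat W_{ij}^t\|^2\le\sigma_u^2\le\sigma_\xi^2 .$$

The residuals $W-\hat W$ of different messages are conditionally uncorrelated.

The lower bounds use the special case of **Gaussian links**. Here $W\sim\mathcal N(0,\sigma_\xi^2I/d)$ with $\sigma_\xi>0$. The sender immediately observes the echo $m+W+W'$, where $W'\sim\mathcal N(0,\sigma_e^2I/d)$, and all noises are independent. Taking the conditional mean as $\hat W$ gives

$$\sigma_u^2=(\sigma_\xi^{-2}+\sigma_e^{-2})^{-1}. \tag{3}$$

The case $\sigma_e=0$ is the exact echo of [1], and $\sigma_e=\infty$ means that there is no echo.

### B. Methods and error

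A *method* specifies, in every dimension, measurable rules by which an agent chooses its iterates, messages and oracle queries from its history. A query returns the exact value and gradient of the agent's function. For fixed $T$, the total number of queries may be any polynomial in $d$. The history consists of a shared random seed, the link activations, the oracle answers, the received vectors, the echoes and private standard Gaussian vectors.

A method is *coordinate-free* if applying an orthogonal matrix to all vectors in a history applies the same matrix to the output of each rule. The seed and the scalars are held fixed. This covers linear recursions, momentum, normalization, norm clipping and step sizes computed from inner products. In particular, it covers DIMIX and TiCoPD with the identity compressor. It excludes shared codebooks and coordinate-wise quantizers.

We add the two errors bounded in [1]:

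$$\mathcal E_T=[\![\nabla f(\bar x)]\!]^2+L^2[\![\mathbf KX]\!]^2 . \tag{4}$$

Messages must have some cost, since otherwise amplification removes the noise. We let agents send their iterates for free and charge for the rest. The method fixes flags $\chi_{ij}^t\in\{0,1\}$ in advance, and we define

$$m_{ij}^t=\chi_{ij}^tx_i^t+s_{ij}^t,\qquad P_T=\frac1{\nu T}\,\mathbb E\sum_{\text{messages}}\|s_{ij}^t\|^2 . \tag{5}$$

The lower bounds concern $\mathcal E_T+L^2P_T$. For methods that send only iterates, $P_T=0$.

## III. Leaky Primal-Dual Algorithm

Primal-dual methods rely on the invariant $\sum_i\lambda_i^t=0$. Noise that the sender does not observe destroys it. The mean $\bar\lambda^t$ then performs a random walk, which acts as a gradient bias. A leak in the dual update limits this walk, at the price of a bias proportional to the heterogeneity.

**Algorithm 1.** Choose $\alpha,\theta>0$ and $\mu\ge0$, and set $x_i^0=\lambda_i^0=e_{ij}^0=0$. In round $t$, agent $i$ performs three steps.

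1. On each active edge $ij$, send $m_{ij}^t=\mathcal C(x_i^t+e_{ij}^t)$ and set $e_{ij}^{t+1}=x_i^t+e_{ij}^t-m_{ij}^t$. On inactive edges, keep $e_{ij}^{t+1}=e_{ij}^t$.
2. Compute
$$r_i^t=\sum_{j:\,ij\in E_t}\big[(m_{ij}^t+\hat W_{ij}^t)-(m_{ji}^t+W_{ji}^t)\big].$$
3. Update
$$x_i^{t+1}=x_i^t-\alpha(g_i^t+\lambda_i^t+\theta r_i^t),\qquad \lambda_i^{t+1}=(1-\alpha L\mu)\lambda_i^t+\alpha L\theta r_i^t .$$

The gains are chosen so that $r_i^t$ cancels in $Lx_i+\lambda_i$. On Gaussian links with the identity compressor, the algorithm is coordinate-free and has $P_T=0$.

## IV. Convergence Analysis

Define $\Gamma=\kappa^2L\sigma_u^2/(\nu\Delta)$.

**Theorem IV.1.** Let Assumptions II.1–II.4 hold. There are $c,C>0$, depending only on the law of $E_t$, $\delta$, $\bar\sigma^2/(L\Delta)$ and $L\sigma_\xi^2/\Delta$, with the following property. Let $1\le N\le c\sqrt T$, $\alpha=N/(LT)$ and $\theta=100L/\rho$. Take either $\mu=0$, or $\mu=N^{-1/2}$ with objectives in $\mathcal F_b$. Then Algorithm 1 satisfies

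$$\mathcal E_T\le66L\Delta\left(\frac1N+\frac{10^4\,\Gamma}{T}\min\Big\{N^2,\frac N\mu\Big\}+\frac{CN}T\right), \tag{6}$$

where $N/0=\infty$.

We specialize (6) for sufficiently large $T$.

*a) Exact echo ($\sigma_u=0$).* Taking $\mu=0$ and $N=c\sqrt T$ gives $\mathcal E_T=O(T^{-1/2})$ on $\mathcal F$.

*b) Inexact echo ($\sigma_u>0$).* On $\mathcal F$, take $\mu=0$ and $N=(T/\Gamma)^{1/3}$. On $\mathcal F_b$, take $N=(T/\Gamma)^{2/5}$ and $\mu=N^{-1/2}$. The last term of (6) is then of lower order. With a numerical constant $C_0$,

$$\mathcal E_T\le C_0L\Delta\left(\frac{\kappa^2L\sigma_u^2}{\nu\Delta T}\right)^{1/3}\text{ on }\mathcal F,\qquad \mathcal E_T\le C_0L\Delta\left(\frac{\kappa^2L\sigma_u^2}{\nu\Delta T}\right)^{2/5}\text{ on }\mathcal F_b . \tag{7}$$

Compression and gradient noise affect only how large $T$ must be in (7).

### A. Proof of Theorem IV.1

Rescale so that $L=\Delta=1$. Then $N=\alpha T$ and $\alpha\le\alpha N\le c^2$. In this proof, $C$ denotes constants with the dependence stated in the theorem. Let $C_1$ be a sufficiently large constant of this kind, and put

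$$Y=\mathbf KX,\qquad \eta=[\![\bar\lambda]\!]+N^{-1/2}+C_1\sqrt\alpha,\qquad \beta=[\![Y]\!]+\eta .$$

All second moments are finite, since the updates have at most linear growth. We first control the network average, whose drift is $D^t=\frac1n\sum_i\nabla f_i(x_i^t)+\bar\lambda^t$.

**Lemma IV.2.** We have $[\![\bar\lambda]\!]^2\le10^4\,\Gamma\min\{N^2,N/\mu\}/T$. Moreover,

$$[\![\nabla f(\bar x)]\!]^2\le2\beta^2,\qquad [\![D]\!]\le\tfrac52\beta,\qquad \max_{t\le T}\mathbb Ef(\bar x^t)-f^\star\le N\beta^2 .$$

The dual variable should track $-\mathbf b(\bar x^t)$, where $\mathbf b(x)=\mathbf K\nabla\mathbf f(x)$. The increments of $\bar x^t$ are mostly noise and $\mathbf b$ is only Lipschitz, so we compare with a smoothed point instead. Define

$$\tilde x^0=0,\qquad \tilde x^{t+1}=\tilde x^t+\alpha(\bar x^t-\tilde x^t),\qquad S^t=\mathbf K(X^t+\lambda^t)+\mathbf b(\tilde x^t).$$

**Lemma IV.3.** We have $[\![\bar x-\tilde x]\!]\le3\beta$ and $[\![S]\!]\le16\beta$.

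**Lemma IV.4.** For sufficiently small $c$, we have $[\![Y]\!]\le(\beta+\eta)/2$.

See Appendices A–C for the proofs. Lemma IV.4 gives $[\![Y]\!]\le2\eta$ and hence $\beta\le3\eta$. Therefore

$$\mathcal E_T\le2\beta^2+[\![Y]\!]^2\le22\eta^2\le66\big([\![\bar\lambda]\!]^2+1/N+C_1^2\alpha\big),$$

which is (6). ∎

## V. Lower Bounds

Both theorems hold for every network satisfying Assumption II.2, with Gaussian links, exact gradients and no compression. In this section, $c$ and $C$ are positive numerical constants.

**Theorem V.1.** Let $\sigma_e\in[0,\infty]$ and $T\ge1$. For every method, there are a dimension $d$ and objectives in $\mathcal F_b$ such that

$$\mathcal E_T+L^2P_T\ge cL\Delta\min\left\{1,\Big(\frac{L\sigma_\xi^2}{\nu\Delta T}\Big)^{1/2}\right\}.$$

The bound remains valid if, in $P_T$, each $s_{ij}^t$ is replaced by $s_{ij}^t-o_{ij}^t$, where the offset $o_{ij}^t$ is any function of the receiver's history before the transmission.

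TiCoPD sends its iterate minus a surrogate that the receiver stores. With the identity compressor, it therefore has worst-case error $\mathcal E_T=\Omega(T^{-1/2})$. This remains true however its primal, dual and surrogate updates are redesigned.

**Theorem V.2.** Let $\sigma_e\in(0,\infty]$ and $T\ge1$, and define $\sigma_u$ by (3). For every coordinate-free method, there are a dimension $d$ and objectives in $\mathcal F$ such that

$$\mathcal E_T+L^2P_T\ge cL\Delta\min\left\{1,\Big(\frac{L\sigma_u^2}{\nu\Delta T}\Big)^{1/3}\right\}.$$

The same statement holds on $\mathcal F_b$ with exponent $2/5$.

The instances in $\mathcal F_b$ satisfy both $f_i\ge f^\star$ and $\sup_x\zeta^2(x)\le L\Delta$.

When $\kappa=O(1)$, Theorem V.2 matches (7) in all parameters. On a bounded-degree expander with constant activation probabilities, $\nu\asymp n$, so the optimal rates depend on $nT$. With one uniformly random edge of the complete graph per round, $\nu=2$, and adding agents gives no speedup.

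### A. The hard instance

The instance has $M$ stages, each of which lowers the objective by order $Z$. In stage $k$, one group of agents pulls a register $z$ toward a secret vector $u_k$. The other group holds a gate that opens when $z$ points along $u_k$. The open gate starts a clock $y_{k+1}$, which switches on the next stage. The clocks lie in small blocks and the register is reused, so every stage requires order $d$ nats of communication.

Fix integers $M\ge1$ and $Z\ge Z_0$, where $Z_0$ is a large numerical integer. Let $d_0\ge4$, $d_1=Md_0$ and $d=2d_1$. Write

$$x=(z,y_1,\dots,y_M)\in\mathbb R^{d_1}\times(\mathbb R^{d_0})^M .$$

The *secrets* are a uniformly random orthonormal family $u_0,\dots,u_M,w_1,\dots,w_M$ in $\mathbb R^{d_1}$, and independent uniform unit vectors $v_1,\dots,v_M$ in $\mathbb R^{d_0}$.

Put $R=1000$ and fix smooth scalar functions as follows.

- $\varphi(s)=s$ on $[0,1]$, $0\le\varphi'\le1$, and $\varphi$ is constant on $[2,\infty)$.
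- $\psi=1$ on $[0,\frac14]$, $\psi=0$ on $[\frac12,\infty)$, and $-5\le\psi'\le0$.
- $\vartheta$ is nondecreasing, equals $0$ on $(-\infty,1]$ and equals $\pi/2$ on $[2,\infty)$.
- $h=0$ on $(-\infty,1]$, $0\le h'\le50$ and $|h''|\le C$. Moreover, $h'=50$ on $[2,2Z]$ and $h'=0$ on $[2Z+1,\infty)$.

The saturation $\Pi_r(y)=r\varphi(\|y\|/r)\,y/\|y\|$ is the identity on $\|y\|\le r$. In every dimension it is $1$-Lipschitz, has norm at most $2r$, and has second derivative at most $C/r$. Let $H\ge0$ be the radial function with $H(0)=0$ and $\nabla H=\Pi_{20}$.

Define the clock readings and their angles by

$$a_k=2\langle v_k,y_k\rangle-\|y_k\|,\qquad \vartheta_k=\vartheta(a_k/Z)\quad(1\le k\le M),\qquad \vartheta_0=\pi/2 .$$

For $0\le k\le M$, define the weights and gates

$$\omega_k=\sin^2\vartheta_k\prod_{l>k}\cos^2\vartheta_l,\qquad G_k=\psi\big(\|z-Ru_k\|/R\big).$$

The weights sum to one, and the gates have disjoint supports. Set

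$$F_0=\tfrac12\|z\|^2+\sum_{k=1}^M\big[H(y_k)-h(a_k)\big],\qquad A=R\sum_{k=0}^M\omega_k\langle u_k,\Pi_Z(z)\rangle,$$

$$B=5\sum_{k=1}^MG_{k-1}\langle v_k,\Pi_{20}(y_k)\rangle,\qquad \Psi=Z\sum_{k=1}^M\omega_k\langle w_k,\Pi_Z(z)\rangle .$$

Split the agents into groups $V_+$ and $V_-$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let

$$F_i=F_0+\frac n{2|V_+|}(\Psi-2A)\quad(i\in V_+),\qquad F_i=F_0-\frac n{2|V_-|}(\Psi+2B)\quad(i\in V_-). \tag{8}$$

The average is $F=F_0-A-B$. The mask $\Psi$ cancels in this average, but it makes $V_+$ see $u_k$ only through the vector $Zw_k-2Ru_k$ for $k\ge1$.

**Lemma V.3.** There is a numerical constant $C_*\ge1$ such that each $F_i$ is $C_*$-smooth, $F_i(0)=0$, and

$$F\ge-C_*MZ,\qquad \|\nabla F_i(0)-\nabla F(0)\|\le C_*,\qquad \sup_x\|\nabla F_i-\nabla F\|\le C_*Z .$$

If $M\ge Z$, then also $F_i\ge-C_*MZ$.

**Lemma V.4.** At every point, $\|z\|\le\|\nabla F(x)\|+R+1$. If $\|\nabla F(x)\|<1$, then $G_M=1$.

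See Appendices D and E for the proofs. The actual objectives are

$$f_i(x)=\frac{L\ell^2}{C_*}F_i(x/\ell),\qquad \ell^2=\frac{\Delta}{LMZ}. \tag{9}$$

By Lemma V.3, they lie in $\mathcal F$. When $M\ge Z$, they also satisfy $f_i\ge f^\star$ and $\zeta^2\le L\Delta$.

### B. The cost of one stage

We argue by contradiction. Suppose that, for all $d_0$ and all values of the secrets,

$$\mathcal E_T+L^2P_T\le\frac{L^2\ell^2}{8C_*^2}=\frac{L\Delta}{8C_*^2MZ}. \tag{10}$$

From now on we measure lengths in units of $\ell$ and average over the secrets. The noise levels become $\sigma_\xi/\ell$ and $\sigma_e/\ell$. Smoothness and (10) give

$$\frac1{nT}\sum_{t,i}\mathbb E\|\nabla F(x_i^t)\|^2\le\frac14,\qquad [\![\mathbf KX]\!]^2\le1,\qquad P_T\le1 . \tag{11}$$

List the queries and transmissions of a run in their order of occurrence, counting each iterate as a query. A query is a *$k$-hit* if either of the following holds:

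- it has $a_l>1$ for some $l>k$;
- it is made in $V_-$ and has $G_l>0$ for some $l\ge k$.

Let $\tau_k$ be the position of the first $k$-hit, or $\infty$ if there is none. Then $\tau_0\le\dots\le\tau_M$.

Define the truncated functions $F_i^{[k]}$ by setting $h(a_l)=\vartheta_l=0$ for $l>k$, and $G_l=0$ for $l\ge k$. They give the same oracle answers as $F_i$ before $\tau_k$. They involve no secret of index greater than $k$. For $i\in V_-$, they do not involve $u_k$ either.

Let $\mathbb P_k$ be the joint law of the secrets and the run stopped at $\tau_k$, before that query is answered. A *blind run* for stage $k$ is a run of the method on $F^{[k]}$ over modified links, in which the conditional law of the queries of $V_-$, given the secrets, does not depend on $u_k$.

**Lemma V.5.** Assume (11) and let $d_0$ be sufficiently large. For $1\le k\le M$, let $\mathbb Q_k$ be the joint law of the secrets and a blind run stopped at $\tau_k$. Then

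$$\mathrm{KL}(\mathbb P_k\|\mathbb Q_k)\ge d/200 .$$

See Appendix F for the proof. The two theorems follow from two different blind runs. In both cases, $\mathbb P_k$ and $\mathbb Q_k$ differ only in the means of Gaussian observations. By the chain rule, their divergence is the sum of the squared mean shifts before $\tau_k$, each divided by twice the variance per coordinate. The expectation of this sum is taken in the true run.

### C. Proof of Theorem V.1

The idea is that a receiver close to consensus can predict the message from its own iterate.

Let $\tau_k'$ be the position of the first query with $a_k>1$. Run the method on $F^{[k]}$. After $\tau'_k$, replace the channel input of every message from $i\in V_+$ to $j\in V_-$ by

$$\chi_{ij}^tx_j^t+o_{ij}^t ,$$

where $o_{ij}^t=0$ if no offsets are used. Echoes are generated from channel outputs as before.

Before $\tau_k'$, no oracle answer involves $u_k$, since $\omega_k$ and its gradient vanish at all queries. After $\tau_k'$, the group $V_-$ receives nothing that depends on the state of $V_+$. Thus this run is blind.

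Only transmissions between $\tau_k'$ and $\tau_k$ contribute to the divergence. These windows are disjoint for different $k$, because $\tau_{k-1}\le\tau_k'$. Lemma V.5 gives

$$\frac{Md}{200}\le\frac{d\ell^2}{2\sigma_\xi^2}\,\mathbb E\sum_{V_+\to V_-}\big\|\chi_{ij}^t(x_i^t-x_j^t)+s_{ij}^t-o_{ij}^t\big\|^2\le\frac{3d\ell^2\nu T}{\sigma_\xi^2}.$$

For the second inequality we used (11), the independence of $E_t$ from $X^t$, and $X^\top\mathbf LX\le2\nu|\mathbf KX|^2$.

By (9), it follows that $M^2\le600\,\nu\Delta T/(L\sigma_\xi^2)$. Take $Z=Z_0$, and let $M\ge Z_0$ be the least integer violating this inequality. Then (10) fails for some instance, which proves the theorem. ∎

### D. Proof of Theorem V.2

The secret $u_k$ is the direction of a small angle between the large gradients of the two groups. We conceal it by rotating the frame of $V_+$ through that angle.

Let $\mathbf P_k$ be the projector onto the plane spanned by $u_k$ and $w_k$. Let $\mathbf U$ be the rotation of this plane that takes $w_k$ to the direction of $Zw_k-2Ru_k$, extended by the identity to $\mathbb R^d$. Its angle is at most $2R/Z$, so

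$$\|(\mathbf U^{\pm1}-I)x\|\le\frac{2R}Z\|\mathbf P_kx\| . \tag{12}$$

For $i\in V_+$, the function $F_i^{[k]}\circ\mathbf U$ is obtained from $F_i^{[k]}$ by replacing $Zw_k-2Ru_k$ with $\sqrt{Z^2+4R^2}\,w_k$. Indeed, $\Pi_Z$ commutes with $\mathbf U$, and all the other terms are invariant. This function does not involve $u_k$.

Run the method on $F^{[k]}$ over the following links. A vector passing from $V_-$ to $V_+$ is multiplied by $\mathbf U$ before noise is added. A vector passing the other way is multiplied by $\mathbf U^{-1}$. The rule applies both to messages and to channel outputs being echoed.

Now multiply every vector held in $V_+$ by $\mathbf U^{-1}$. The method is coordinate-free and the Gaussian vectors are isotropic. Given the secrets, the result therefore has the law of an ordinary run with objectives $F_i^{[k]}\circ\mathbf U$ in $V_+$ and $F_i^{[k]}$ in $V_-$. Neither involves $u_k$, so the modified run is blind.

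By (12), a message $m$ between the groups and its echo contribute at most

$$\frac{4R^2}{Z^2}\cdot\frac{d\ell^2}2\left(\frac{\|\mathbf P_km\|^2}{\sigma_\xi^2}+\frac{\|\mathbf P_k(m+W)\|^2}{\sigma_e^2}\right)$$

to the divergence. The noise $W$ is independent of the past, and $\mathbb E\|\mathbf P_kW\|^2=2\sigma_\xi^2/(d\ell^2)$. Lemma V.5 and (3) give

$$\frac d{200}\le\frac{2R^2d\ell^2}{Z^2\sigma_u^2}\,\mathbb E\sum_{\text{messages}}\|\mathbf P_km\|^2+\frac{4R^2\sigma_\xi^2\,\nu T}{Z^2\sigma_e^2}. \tag{13}$$

Since $\sigma_e>0$, the last term is finite and independent of $d$. It is at most $d/400$ for large $d_0$.

The $M$ planes are orthogonal and lie in the register. Hence

$$\sum_k\|\mathbf P_km_{ij}^t\|^2\le2\|z_i^t\|^2+2\|s_{ij}^t\|^2 .$$

By Lemma V.4, (11) and the independence of $E_t$ from $X^t$, the expected sum of the right-hand side over all messages is at most $C\nu T$. Summing (13) over $k$ gives $MZ^2\sigma_u^2\le C\nu T\ell^2$. By (9), this is

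$$M^2Z^3\le C\,\frac{\nu\Delta T}{L\sigma_u^2}. \tag{14}$$

For $\mathcal F$, take $M=1$. For $\mathcal F_b$, take $M=Z$. In each case, let $Z\ge Z_0$ be the least integer violating (14). Then (10) fails for some instance. The error exceeds $cL\Delta/Z$ in the first case and $cL\Delta/Z^2$ in the second. These are the claimed bounds with exponents $1/3$ and $2/5$. ∎

## VI. Conclusion

For time-averaged error with non-iterate signals charged by power, the best dimension-free rate over Gaussian links with an exact echo is $T^{-1/2}$. For coordinate-free methods, any positive echo noise changes it to $T^{-2/5}$ on $\mathcal F_b$ and to $T^{-1/3}$ on $\mathcal F$. We have not determined the optimal rate with shared codebooks and no exact echo. The dependence on the network also remains open when $\kappa$ is large or the echo is exact.

## Appendix A. Proof of Lemma IV.2

The messages cancel in $\sum_ir_i^t$, which leaves the sum of the residuals $\hat W-W$. Thus $\bar r^t$ is a martingale difference with second moment at most $\nu\sigma_u^2/n^2$. Since $\bar\lambda^{t+1}=(1-\alpha\mu)\bar\lambda^t+\alpha\theta\bar r^t$,

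$$\mathbb E\|\bar\lambda^t\|^2\le\frac{\alpha^2\theta^2\nu\sigma_u^2}{n^2}\min\Big\{T,\frac1{\alpha\mu}\Big\}.$$

The first claim follows from $\theta^2\nu\sigma_u^2/n^2=10^4\,\Gamma$.

Next, $\bar x^{t+1}=\bar x^t-\alpha(D^t+\xi^t)$, where $\xi^t$ is a martingale difference with $\mathbb E\|\xi^t\|^2\le C$. Smoothness and $\alpha\le1$ give

$$\mathbb Ef(\bar x^{t+1})\le\mathbb Ef(\bar x^t)-\frac\alpha2\mathbb E\|\nabla f(\bar x^t)\|^2+\frac\alpha2\mathbb E\|D^t-\nabla f(\bar x^t)\|^2+C\alpha^2 .$$

We have $\|D^t-\nabla f(\bar x^t)\|\le|Y^t|+\|\bar\lambda^t\|$. Put $Q=([\![Y]\!]+[\![\bar\lambda]\!])^2+2C\alpha$. Summation yields

$$[\![\nabla f(\bar x)]\!]^2\le2/N+Q,\qquad \mathbb Ef(\bar x^t)-f^\star\le1+NQ/2 .$$

For large $C_1$ we have $1/N+Q\le\beta^2$, which proves the bounds on the gradient and the function values. Finally, $[\![D]\!]\le(\sqrt2+1)\beta\le\frac52\beta$. ∎

## Appendix B. Proof of Lemma IV.3

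We use the following filter bound. Suppose that

$$V^{t+1}=(I-\alpha\mathbf M)V^t+\alpha(J^t+\Xi^t),$$

where $V^0$ is deterministic and $\Xi^t$ is a martingale difference. Suppose that $\mathbf M$ is fixed and symmetric, with eigenvalues in $[k,1/\alpha]$ on an invariant subspace containing all the terms, and that $k\ge1$. Then

$$[\![V]\!]\le\frac{|V^0|}{\sqrt N}+\frac{[\![J]\!]}k+\sqrt\alpha\,[\![\Xi]\!]. \tag{15}$$

To see this, unroll the recursion and use $\sum_{t\ge0}(1-\alpha k)^t=1/(\alpha k)$. Young's convolution inequality bounds the contribution of $J$, and orthogonality of martingale differences bounds that of $\Xi$.

The difference $\bar x-\tilde x$ satisfies this recursion with $\mathbf M=I$, $J=-D$ and $\Xi=-\xi$. Hence

$$[\![\bar x-\tilde x]\!]\le\tfrac52\beta+C\sqrt\alpha\le3\beta .$$

Put $\Phi^t=\mathbf K\nabla\mathbf f(X^t)-\mathbf b(\tilde x^t)$. Smoothness gives $[\![\Phi]\!]\le[\![Y]\!]+3\beta\le4\beta$.

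If $\mu=N^{-1/2}$, then (2) and Lemma IV.2 give

$$\mu^2[\![\mathbf b(\bar x)]\!]^2\le(2+2N\beta^2)/N\le4\beta^2 .$$

Since $\mathbf b$ is $1$-Lipschitz and $\mu\le1$, it follows that $\mu[\![\mathbf b(\tilde x)]\!]\le5\beta$. This also holds when $\mu=0$.

Add the primal and dual updates, and substitute $\mathbf K\lambda=S-Y-\mathbf b(\tilde x)$. This gives

$$S^{t+1}=\big(1-\alpha(1+\mu)\big)S^t+\alpha\big[(1+\mu)Y^t+\mu\mathbf b(\tilde x^t)-\Phi^t\big]+\mathbf b(\tilde x^{t+1})-\mathbf b(\tilde x^t)+\alpha\Xi^t ,$$

where $\Xi^t$ is projected gradient noise. The increment of $\mathbf b$ has norm at most $\alpha\|\bar x^t-\tilde x^t\|$, and $|S^0|\le\sqrt2$. By (15),

$$[\![S]\!]\le\sqrt{2/N}+(2+5+4+3)\beta+C\sqrt\alpha\le16\beta .\qquad∎$$

## Appendix C. Proof of Lemma IV.4

We first bound the compression errors. Assumption II.3 and Young's inequality give

$$\mathbb E\|e_{ij}^{t+1}\|^2\le(1-p_{ij}\delta)\,\mathbb E\|e_{ij}^t\|^2+\frac{p_{ij}}\delta\,\mathbb E\|x_i^t\|^2 .$$

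Let $\mathbf e^t$ be the stack with blocks $\sum_j(e_{ij}^t-e_{ji}^t)$, which sum to zero. Summing the last inequality over $t$ gives $[\![\mathbf e]\!]\le C[\![X]\!]$. The recursion for $\bar x$ gives $[\![\bar x]\!]\le N[\![D]\!]+C\sqrt{\alpha N}$. Since $\alpha N\le1\le N\beta$, we obtain

$$[\![\mathbf e]\!]\le CN\beta . \tag{16}$$

On an active edge, $m_{ij}^t=x_i^t+e_{ij}^t-e_{ij}^{t+1}$. Therefore $r^t$ equals $\mathbf L_tX^t+\mathbf e^t-\mathbf e^{t+1}$ plus channel noise. The sequence $\tilde Y=Y-\alpha\theta\mathbf e$ starts at zero and satisfies

$$\tilde Y^{t+1}=(I-\alpha\theta\mathbf L)\tilde Y^t-\alpha\big[\Phi^t+S^t-Y^t+\alpha\theta^2\mathbf L\mathbf e^t\big]+\alpha\Xi^t .$$

Here $\Xi^t$ collects the projected gradient and channel noises and the term $\theta(\mathbf L-\mathbf L_t)Y^t$. It is a martingale difference with $[\![\Xi]\!]\le C(1+[\![Y]\!])$.

Apply (15) on the range of $\mathbf K$, with $k=\theta\rho=100$. Together with (16), this yields

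$$[\![Y]\!]\le\frac{4+16+1}{100}\beta+C\alpha N\beta+C\sqrt\alpha\,\beta+C\sqrt\alpha .$$

For small $c$, the first three terms total at most $\beta/2$. For large $C_1$, the last is at most $\eta/2$. ∎

## Appendix D. Proof of Lemma V.3

The main point is that the derivatives of $\omega$ are bounded independently of $M$. Define unit vectors by

$$q^{(0)}=1,\qquad q^{(k)}=\big(\cos\vartheta_k\,q^{(k-1)},\ \sin\vartheta_k\big).$$

With $q=q^{(M)}$, we have $\omega_k=q_k^2$. Differentiate along a direction $\gamma$ in the space of angles. Since $q^{(k-1)}\perp\dot q^{(k-1)}$,

$$\|\dot q^{(k)}\|^2=\cos^2\vartheta_k\,\|\dot q^{(k-1)}\|^2+\gamma_k^2 ,$$

so $\|\dot q^{(k)}\|\le\|\gamma\|$. Differentiating the recursion twice gives

$$\|\ddot q^{(k)}\|\le|\cos\vartheta_k|\,\|\ddot q^{(k-1)}\|+2|\gamma_k\sin\vartheta_k|\,\|\gamma\|+\gamma_k^2 .$$

Unrolling this inequality yields

$$\|\ddot q\|\le2\|\gamma\|\sum_k|\gamma_kq_k|+\|\gamma\|^2\le3\|\gamma\|^2 .$$

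Consequently $\|\dot\omega\|_1\le2\|\gamma\|$ and $\|\ddot\omega\|_1\le8\|\gamma\|^2$.

Where $a_k\ge1$, we have $\|\nabla a_k\|\le3$ and $\|\nabla^2a_k\|\le1/\|y_k\|\le1/a_k$. Thus $h(a_k)$ has a bounded Hessian, and $\vartheta_k$ has first and second derivatives at most $C/Z$ and $C/Z^2$. Different clocks use different blocks. Hence $\omega$, as a map from $(y_k)_k$ to $\ell_1$, has first and second derivatives at most $C/Z$ and $C/Z^2$.

The product rule now gives

$$|\Psi|\le2Z^2,\qquad \|\nabla\Psi\|\le CZ,\qquad \|\nabla^2\Psi\|\le C .$$

The same bounds, multiplied by $R/Z$, hold for $A$. At most one gate is nonzero at any point, so $B$ and its first two derivatives are bounded by $C$. The function $F_0$ is block separable and $C$-smooth, with $F_0\ge-100MZ$. Finally, $\Psi$ and $B$ vanish near the origin, and the coefficients $n/(2|V_\pm|)$ are at most $3/2$. These bounds imply all the claims. ∎

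## Appendix E. Proof of Lemma V.4

We have $\|\nabla_zA\|\le R$ and $\|\nabla_zB\|\le5\cdot(5/R)\cdot40=1$, which proves the first claim. Suppose now that $\|\nabla F(x)\|<1$. Then $\|z\|\le R+2<Z$, so $\Pi_Z$ is the identity near $z$.

*Step 1: no clock reading lies in $[2,2Z]$.* By Appendix D, $|\partial A/\partial a_k|\le CR(R+2)/Z\le1$ when $Z_0$ is large. Also $\|\nabla a_k\|\ge1$. If $a_k\in[2,2Z]$, then $h'(a_k)=50$ and

$$\|\nabla_{y_k}F\|\ge49-40-5>1,$$

a contradiction.

*Step 2: one gate is open.* By Step 1, every angle is $0$ or $\pi/2$ and is locally constant. Let $j\ge0$ be the largest index with $\vartheta_j=\pi/2$. Then $\omega_j=1$, so $\nabla_zF=z-Ru_j-\nabla_zB$. It follows that $\|z-Ru_j\|\le2$ and $G_j=1$.

*Step 3: $j=M$.* Otherwise, write $y,v,a$ for $y_{j+1},v_{j+1},a_{j+1}$. Then $a<2$ and

$$\nabla_yF=\Pi_{20}(y)-h'(a)\nabla a-5\,\mathrm D\Pi_{20}(y)\,v .$$

At $y=0$, this gradient is $-5v$. For $0<\|y\|\le20$, use $\langle y,\nabla a\rangle=a$ and $\langle v,\nabla a\rangle\ge1$ to obtain

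$$\langle\nabla_yF,\nabla a\rangle\le a-5<-3 .$$

Since $\|\nabla a\|\le3$, this forces $\|\nabla_yF\|>1$. For $\|y\|>20$,

$$\big\langle\nabla_yF,\ y/\|y\|\big\rangle\ge20-\frac{h'(a)\,a}{\|y\|}-5\ge10 .$$

Each case contradicts $\|\nabla F(x)\|<1$. ∎

## Appendix F. Proof of Lemma V.5

We use the spherical cap bound [17, Lemma 2.2]: if $u$ is uniform on the unit sphere of a $p$-dimensional subspace and $y$ is fixed, then

$$\Pr\big(\langle u,y\rangle>\|y\|/2\big)\le e^{-p/8}.$$

The condition $a_l>1$ implies $\langle v_l,y_l\rangle>\|y_l\|/2$. The condition $G_l>0$ implies $\langle u_l,z\rangle>\|z\|/2$. Given all other secrets, $u_l$ is uniform on the unit sphere of a subspace of dimension $d_1-2M\ge d_1/2$. Let $J$ bound the total number of queries, so that $\log J=O(\log d)$.

Let $\mathcal A_k$ be the event that $\tau_k<\infty$ and that the query at $\tau_k$ is made in $V_-$ and has $G_k>0$.

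If $\tau_M=\infty$, then by Lemma V.4 every iterate in $V_-$ has $\|\nabla F\|\ge1$. Since $|V_-|\ge n/2$, (11) shows that this has probability at most $1/2$. Thus $\tau_k<\infty$ with probability at least $1/2$.

Up to $\tau_k$, the true run coincides with the run on $F^{[k]}$, which does not involve $u_l$ or $v_l$ for $l>k$. The probability that any query of the latter run has $a_l>1$ or $G_l>0$ for some $l>k$ is at most $2MJe^{-d_0/16}$. This is at most $1/4$ for large $d_0$. Therefore $\mathbb P_k(\mathcal A_k)\ge1/4$.

In a blind run, the queries of $V_-$ are independent of $u_k$ given the other secrets. Hence $\mathbb Q_k(\mathcal A_k)\le Je^{-d_1/16}$. By data processing,

$$\mathrm{KL}(\mathbb P_k\|\mathbb Q_k)\ge\mathbb P_k(\mathcal A_k)\log\frac1{\mathbb Q_k(\mathcal A_k)}-\log2\ge\frac14\Big(\frac{d_1}{16}-\log J\Big)-\log2 .$$

For large $d_0$, the right-hand side is at least $d_1/100=d/200$. ∎
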